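# A sharp threshold for second-order nonsingularity of random polynomial equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Complexity bounds for penalty and augmented Lagrangian methods often obtain feasibility from a nonsingularity assumption, which excludes infeasible stationary points of the constraint violation. A method that reaches second-order stationarity needs only a second-order version of this assumption. We determine when that version holds for $m\le n$ independent Gaussian (Kostlan) polynomial equality constraints of a fixed degree $p\ge2$ in $n$ variables. There is a sharp threshold at $n-m=\kappa_p\sqrt n$, where $\kappa_p=\sqrt{2\log p/\log 3}$. Above it, with probability tending to one, second-order nonsingularity holds on all of $\mathbb R^n$ with constant $n^{-4}$. For objectives with bounded gradient and Hessian, approximate second-order stationary points of the augmented Lagrangian are then approximately feasible, once the penalty parameter exceeds an explicit polynomial bound. Below it, when $(n-m)/\sqrt n\to\kappa<\kappa_p$, the violation has $3^{(\kappa_p^2-\kappa^2+o(1))n/4}$ infeasible strict local minimizers with probability tending to one. The usual first-order assumption fails on $\mathbb R^n$ whenever $n-m=\mathcal O(\sqrt n)$, again with probability tending to one.

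**Keywords:** Constrained optimization, augmented Lagrangian function, second-order stationarity, nonsingularity condition, random polynomials, sharp threshold

**Mathematics Subject Classification 2020:** 90C30, 90C26, 60B20

## 1 Introduction

We study the equality constrained problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x):=(c_1(x),\dots,c_m(x))^T=0. \tag{1.1}$$

When $c$ is nonlinear, reaching feasibility is already a nonconvex problem. Many complexity analyses deal with this by assuming the nonsingularity condition

$$\|\nabla c(x)c(x)\|\ge\nu\|c(x)\| \tag{1.2}$$

on a region containing the iterates [14, 18, 24]. Others assume a nearly feasible starting point together with a constraint qualification [12, 13]. Recent work on rates for second-order stationarity includes [4, 10].

Our starting point is the cubic-regularized primal-dual method of Wang [24]. Its output is an approximate second-order stationary point of the augmented Lagrangian (AL) function. Feasibility of the output, however, is deduced from (1.2) and the gradient estimate alone. The Hessian estimate could also be used, since it excludes infeasible points at which the violation $\frac12\|c\|^2$ has negative curvature. This raises a question. For typical nonlinear constraints, how many more variables than constraints are needed for second-order stationarity to enforce feasibility?

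We answer it for the standard Gaussian model of polynomial equations. The closest earlier result is due to Montanari and Subag [15]. They consider the homogeneous version of this model on the sphere, with at least $C\sqrt{n\log n}$ more variables than equations. They prove a uniform negative curvature bound for the violation and use it to find a zero. Their bound has no matching converse. Absence of spurious second-order points is also known for quadratic constraints with Burer–Monteiro structure [6, 7]. Related random least-squares landscapes are studied in [11].

Our proofs draw on several earlier ideas. A square system in this model has $p^{n/2}$ real zeros on average [19], and this number concentrates [21]. First and second moments of the number of critical points of a single random polynomial were computed in [2, 20]. The probability that a Gaussian symmetric matrix is positive definite was used to count minima in [9], and its exponential rate was found in [8]. Comparison of a random instance with a planted one is a standard device in random constraint satisfaction [1].

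### 1.1 Contributions

The following statements concern independent Kostlan constraints of a fixed degree $p\ge2$. They hold with probability tending to one as $n\to\infty$.

- We prove that infeasible second-order stationary points of the violation disappear at $n-m=\kappa_p\sqrt n$. For quadratic constraints $\kappa_2\approx1.123$, and for cubic constraints $\kappa_3=\sqrt2$.
- Below the threshold we find the exponential growth rate of the number of infeasible local minimizers. The result concerns the number itself, and not only its expectation.
- We show that (1.2) fails on $\mathbb R^n$ whenever $n-m=\mathcal O(\sqrt n)$, on either side of the threshold.
- Above the threshold we obtain a global guarantee for (1.1) from every starting point, with no assumed constraint qualification. It covers all objectives that are bounded below and have bounded gradient and bounded Lipschitz Hessian.

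### 1.2 Notations and preliminaries

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $\nabla c=(\nabla c_1,\dots,\nabla c_m)$, and $P_W$ for the orthogonal projection onto $W$. An event holds *w.h.p.* if its probability tends to one as $n\to\infty$. The letters $C,c_0$ denote positive constants independent of $n$, which may change from line to line. Throughout, $1\le m\le n$ and

$$k:=n-m,\qquad \ell:=k+1.$$

**Definition 1.1** ([24]). A point $x$ is an *$\epsilon$-SSP* of (1.1) if, for some $\lambda\in\mathbb R^m$,

$$\|\nabla f(x)+\nabla c(x)\lambda\|\le\epsilon,\qquad \|c(x)\|\le\epsilon,$$

and $\nabla^2f(x)+\sum_i\lambda_i\nabla^2c_i(x)\succeq-\sqrt\epsilon\,I$ on $\mathrm{Null}(\nabla c(x)^T)$.

**Definition 1.2.** Let $T_1,\dots,T_m$ be independent standard Gaussian vectors in the Euclidean space of symmetric $p$-tensors on $\mathbb R^{n+1}$. Put $F_i(z)=\langle T_i,z^{\otimes p}\rangle$. The *Kostlan constraints of degree $p$* are $c(x)=F(1,x)$.

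Thus the $c_i$ are independent centered Gaussian polynomials with covariance $(1+\langle x,x'\rangle)^p$. For a unit vector $y\in\mathbb R^m$, we call $F_y=\langle y,F\rangle$ the *row* $y$ of $F$. Orthogonal rows are independent copies of $F_1$.

For $z\in\mathbb S^n$, $v\in z^\perp$ and a symmetric matrix $X$ supported on $z^\perp$, set

$$\Phi_0=z^{\otimes p},\qquad \Phi_1(v)=\sqrt p\,\mathrm{Sym}(z^{\otimes(p-1)}\otimes v),\qquad \Phi_2(X)=\sqrt{\tbinom p2}\,\mathrm{Sym}(z^{\otimes(p-2)}\otimes X).$$

These maps are isometric and have orthogonal ranges. Therefore

$$F_y(z),\qquad p^{-1/2}\nabla F_y(z)|_{z^\perp},\qquad (2p(p-1))^{-1/2}\nabla^2F_y(z)|_{z^\perp} \tag{1.3}$$

are independent and standard Gaussian. The last one is a GOE matrix, with density proportional to $e^{-\mathrm{tr}X^2/2}$. We call it the *normalized Hessian*.

We use standard concentration and net arguments [23], together with the following known results.

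**LEMMA 1.1.**

(a) [3, 5, 8] *Let $X$ be a $d\times d$ GOE matrix, with $d\to\infty$, $j=o(d)$ and $0\le t=o(\sqrt d)$. Then both*

$$\mathbb P(I\preceq X\preceq3\sqrt d\,I)\quad\text{and}\quad \mathbb P(X\text{ has at most }j\text{ eigenvalues below }-t)$$

*equal $3^{-(1+o(1))d^2/4}$.*

(b) [22] *The $j$th smallest singular value $s_{(j)}$ of a $d\times d$ standard Gaussian matrix satisfies, for all $\alpha>0$,*

$$\mathbb P(s_{(j)}>Cj/\sqrt d)\le Ce^{-c_0j^2},\qquad \mathbb P(s_{(j)}\le\alpha j/\sqrt d)\le(C\alpha)^{j^2}.$$

(c) [17] *The smallest singular value of a $(d-j+1)\times d$ standard Gaussian matrix exceeds $\alpha j/\sqrt d$, except with probability $(C\alpha)^j+e^{-c_0d}$.*

### 1.3 Organization

Section 2 states the threshold and derives its consequences for (1.1). Section 3 proves the upper bounds. Section 4 derives the lower bounds from a second moment estimate, which is proved in Section 5. Section 6 concludes.

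## 2 Second-order nonsingularity

For $b\in\mathbb R^m$ let $\varphi_b(x)=\frac12\|c(x)+b\|^2$. The shift $b$ accounts for the multiplier in the AL function

$$\mathcal L_\beta(x,\lambda)=f(x)+\lambda^Tc(x)+\tfrac\beta2\|c(x)\|^2=f(x)+\beta\varphi_{\lambda/\beta}(x)-\tfrac{\|\lambda\|^2}{2\beta}.$$

**Condition N($\nu$).** For all $x\in\mathbb R^n$ and all $\|b\|\le\nu$,

$$\max\{\|\nabla\varphi_b(x)\|,\ -\lambda_{\min}(\nabla^2\varphi_b(x))\}\ge\nu\|c(x)+b\|.$$

Let $\mathcal N$ be the number of points with $c(x)\ne0$, $\nabla\varphi_0(x)=0$ and $\nabla^2\varphi_0(x)\succeq0$. Let $\mathcal N_+\le\mathcal N$ count those with $\nabla^2\varphi_0(x)\succ0$.

**THEOREM 2.1.** *Let $c$ be Kostlan constraints of a fixed degree $p\ge2$, and let $\kappa_p=\sqrt{2\log p/\log3}$.*

*(i) If $\liminf k/\sqrt n>\kappa_p$, then w.h.p. Condition N($n^{-4}$) holds. In particular, $\mathcal N=0$.*

*(ii) If $k/\sqrt n\to\kappa\in[0,\kappa_p)$, then $\frac1n\log\mathcal N$ and $\frac1n\log\mathcal N_+$ both converge in probability to*

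$$\tfrac12\log p-\tfrac14\kappa^2\log3>0.$$

*(iii) If $k=\mathcal O(\sqrt n)$, then w.h.p. $\varphi_0$ has at least $p^{n/2}e^{-o(n)}$ infeasible stationary points. In particular, (1.2) holds on $\mathbb R^n$ for no $\nu>0$.*

The proof occupies Sections 3–5. The next theorem translates the threshold to the AL function. The objective may depend on $c$.

**THEOREM 2.2.** *In case (i) of Theorem 2.1, w.h.p. the following hold for all $\epsilon\in(0,1]$ and all $f\in C^2$ with $\|\nabla f\|\le L$ and $\|\nabla^2f\|\le L$.*

*(a) Suppose that $\beta\ge n^4(\|\lambda\|+L+1)/\epsilon$. Then every $x$ with $\|\nabla_x\mathcal L_\beta(x,\lambda)\|\le\epsilon$ and $\nabla^2_{xx}\mathcal L_\beta(x,\lambda)\succeq-\sqrt\epsilon I$ is an $\epsilon$-SSP.*

*(b) Suppose also that $f$ is bounded below and $\nabla^2f$ is $L$-Lipschitz. Then cubic regularization finds an $\epsilon$-SSP from any $x_0$, in a number of iterations polynomial in $n$, $1/\epsilon$, $L$, $\|x_0\|$ and $f(x_0)-\inf f$.*

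*In case (ii), w.h.p. there is an infeasible $x_*$ with the following property. For every continuous $f$ and every bounded set of multipliers, $\mathcal L_\beta(\cdot,\lambda)$ has local minimizers converging to $x_*$ as $\beta\to\infty$.*

*Proof.* (a) Put $b=\lambda/\beta$, so that $\|b\|\le n^{-4}$. The hypotheses give $\beta\|\nabla\varphi_b(x)\|\le L+1$ and $\beta\nabla^2\varphi_b(x)\succeq-(L+1)I$. By Condition N, the vector $\hat\lambda=\lambda+\beta c(x)$ has norm at most $n^4(L+1)$. Hence $\|c(x)\|\le\epsilon$. The other requirements of Definition 1.1 hold with $\hat\lambda$, because $\beta\nabla c\nabla c^T$ vanishes on $\mathrm{Null}(\nabla c^T)$.

(b) Set $\beta=n^4(L+1)/\epsilon$, $\Delta=1+\mathcal L_\beta(x_0,0)-\inf f$ and $\mu=\epsilon^2/(8\Delta)$. Apply the method of [16] to $\mathcal L_\beta(x,0)+\frac\mu2\|x-x_0\|^2$. On the initial level set, $\|x-x_0\|\le4\Delta/\epsilon$ and $\mu\|x-x_0\|\le\epsilon/2$.

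W.h.p. the coefficients of $c$ are polynomially bounded. So is the Lipschitz constant of the Hessian on a ball of twice this radius. After polynomially many iterations the method finds a point with gradient norm at most $\epsilon/2$ and Hessian at least $-\frac12\sqrt\epsilon I$. Part (a) applies to this point.

For the last claim, take an infeasible strict local minimizer $x_*$ of $\varphi_0$. Near $x_*$, the function $\mathcal L_\beta/\beta$ converges uniformly to $\varphi_0$. □

**Remark 2.1.** The estimates (3.26) and (3.28) of [24] bound the gradient and Hessian of the AL function at the output. The proof of part (a) turns such bounds into a bound on the violation. This is the step for which [24] assumes (1.2).

**Remark 2.2.** Theorem 2.1(ii) describes the landscape. It does not assert that a given method is trapped from a random start. The infeasible minimizers are also shallow: by Lemma 3.1 they satisfy $\|c(x)\|\le n^{-1/5}(1+\|x\|^2)^{p/2}$.

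## 3 Upper bounds

Let $E=\{0\}\times\mathbb R^n$ and $A(z)=DF(z)|_E$. We call $(z,y)\in\mathbb S^n\times\mathbb S^{m-1}$ an *$\alpha$-trap of level $\rho>0$* if

$$\|F(z)-\rho y\|\le\alpha,\qquad\|A^Ty\|\le\alpha,\qquad A^TA+\rho\nabla^2F_y(z)|_E\succeq-\rho I. \tag{3.1}$$

Given $x$ and $b$ with $c(x)+b\neq0$, write $(1,x)=Rz$ with $R\ge1$, and $c(x)+b=R^p\rho y$. Homogeneity gives

$$\nabla\varphi_b(x)=R^{2p-1}\rho A^Ty,\qquad\nabla^2\varphi_b(x)=R^{2p-2}\big(A^TA+\rho\nabla^2F_y(z)|_E\big).$$

So a violation of Condition N($n^{-4}$) yields an $n^{-4}$-trap. The points counted by $\mathcal N$ yield distinct $0$-traps.

For each $z$, let $E_z$ be an $(n-1)$-dimensional subspace of $E\cap z^\perp$. Put $h=n^{1/3}$.

**LEMMA 3.1.** *W.h.p. the following event $\mathcal G$ occurs.*

*(i) All derivatives of $F$ have norm at most $C\sqrt n$ on the ball of radius 2.*

*(ii) Every trap has level $\rho\le n^{-1/5}$.*

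*(iii) For all $z\in\mathbb S^n$, $\det(DF(z)DF(z)^T+h^2I)\le(pn/e)^ne^{o(n)}$.*

*Proof.* Part (i) is the usual net bound on the injective norm of a Gaussian tensor. By (i), it suffices to prove the other parts, with slightly relaxed constants, on a net of size $e^{\mathcal O(n\log n)}$.

(ii) A trap with $\rho>n^{-1/5}$ gives a net point $(z,y)$ at which $n^{1/5}A^TA+\nabla^2F_y\succeq-2I$ on $E_z$. Let $d=\lceil n^{0.52}\rceil$. By Lemma 1.1(b) and interlacing, except with probability $Ce^{-c_0d^2}$, there is a $d$-dimensional subspace of $E_z$ on which $A^TA\preceq Cn^{0.04}I$. This subspace is determined by $A|_{E_z}$.

By (1.3), the normalized Hessian on it is a GOE matrix. Its eigenvalues would all have to exceed $-Cn^{0.24}=-o(\sqrt d)$. By Lemma 1.1(a), this has probability at most $e^{-c_0n^{1.04}}$.

(iii) Let $G=DF(z)|_{z^\perp}$. Replacing $DF\,DF^T$ by $GG^T$ changes the determinant by a factor at most $Cn$. Expansion in principal minors gives

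$$\mathbb E\det(GG^T+h^2I)=\sum_{i=0}^m\binom mi h^{2i}p^{m-i}\frac{n!}{(k+i)!}\le p^nn!\,e^{2h\sqrt n}.$$

The log-determinant is $(\sqrt n/h)$-Lipschitz in $G$ for the Frobenius norm. It therefore exceeds its mean by $n^{3/4}$ with probability at most $e^{-c_0n^{7/6}}$. Jensen's inequality bounds the mean. □

A net argument would lose an exponential factor in the count of traps, and so would miss the constant $\kappa_p$. We compare volumes instead.

For $0<\varepsilon\le n^{-3}$, put $\varepsilon'=(1+Cn^{-1/12})\varepsilon$. Let $\mathcal S_\varepsilon$ be the set of pairs $(z,y)$ such that

$$\|P_{y^\perp}F(z)\|\le\varepsilon',\qquad \|P_E\nabla F_y(z)\|\le n^{1/4}\varepsilon', \tag{3.2}$$

and such that the following condition holds:

(H) $\|\nabla^2F_y(z)\|\le C\sqrt n$, and on some subspace of $E\cap z^\perp$ of dimension at least $k-1$, all unit vectors $v$ satisfy $\|DF(z)v\|\le n^{-2}$ and $v^T\nabla^2F_y(z)v\ge-2$.

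Let $\omega_d$ be the volume of the unit ball in $\mathbb R^d$. All error terms below are uniform in $\varepsilon$. We use repeatedly that $k\log n=o(n+k^2)$.

**LEMMA 3.2.** *On $\mathcal G$, the part of $\mathcal S_\varepsilon$ within distance $\varepsilon$ of any $(\varepsilon/n)$-trap has surface measure at least*

$$V_\varepsilon=\omega_n\omega_{m-1}\,\varepsilon^{n+m-1}n^{(m-1)/4}(pn/e)^{-n}e^{-o(n+k^2)}.$$

*Proof.* Let $(z,y)$ be the trap. Take $u\in z^\perp$ and $\eta\in y^\perp$ in the ellipsoids

$$\|DF(z)u\|^2+h^2\|u\|^2\le\varepsilon^2,\qquad \|DF(z)^T\eta\|^2+h^2\|\eta\|^2\le\sqrt n\,\varepsilon^2.$$

Let $\tilde z,\tilde y$ be the normalizations of $z+u$ and $y+\eta$. Since $\rho\le1$,

$$\|F(\tilde z)-\rho\tilde y\|\le\varepsilon/n+\|DF(z)u\|+C\sqrt n\|u\|^2+\|\eta\|\le\varepsilon',$$

$$\|P_E\nabla F_{\tilde y}(\tilde z)\|\le\varepsilon/n+\|DF(z)^T\eta\|+C\sqrt n\|u\|\le n^{1/4}\varepsilon'.$$

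The kernel of $A(z)$ has dimension at least $k$, and $\nabla^2F_y(z)\succeq-I$ on it by (3.1). Its intersection with $\tilde z^\perp$ verifies (H) at $(\tilde z,\tilde y)$.

By Lemma 3.1(iii), the quadratic form of each ellipsoid has determinant at most $h^{2k}(pn/e)^ne^{o(n)}$. Normalization changes volumes by a bounded factor. This gives $V_\varepsilon$. □

**LEMMA 3.3.** *The expected surface measure of $\mathcal S_\varepsilon$ is at most $V_\varepsilon\,p^{n/2}\,3^{-k^2/4}e^{o(n+k^2)}$.*

*Proof.* Fix $(z,y)$ with $E_z=E\cap z^\perp$, which excludes only a null set. By (1.3), the four objects

$$P_{y^\perp}F(z),\qquad P_E\nabla F_y(z),\qquad G:=P_{y^\perp}DF(z)|_{E_z},\qquad \nabla^2F_y(z)|_{E_z}$$

are independent. The second has covariance at least $pI$. Hence (3.2) has probability at most

$$\omega_{m-1}\omega_n\,\varepsilon^{n+m-1}n^{n/4}(2\pi)^{-(m-1)/2}(2\pi p)^{-n/2}e^{o(n)}. \tag{3.3}$$

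Let $W$ be spanned by the kernel of $G$ and its right singular vectors with singular value at most $1/n$. Put $j=\lceil(k+\sqrt n)(\log n)^{-1/4}\rceil$. Lemma 1.1(b), applied to a square submatrix, shows that $k\le\dim W\le k+j$ except with probability $\exp(-c_0(n+k^2)\sqrt{\log n})$.

Suppose that this bound and (H) hold. Each unit vector of the subspace in (H) is then within $1/n$ of $W$. So $\nabla^2F_y(z)|_W$ has at most $j+1$ eigenvalues below $-3$. By Lemma 1.1(a), this event has probability at most $3^{-k^2/4}e^{o(n+k^2)}$, a bound that is trivial when $k=o(\sqrt n)$.

Both this event and the exceptional event are independent of (3.2). Multiply their probability by (3.3) and by

$$|\mathbb S^n|\,|\mathbb S^{m-1}|=(2\pi e/n)^ne^{o(n+k^2)}.$$

The result follows. □

**THEOREM 3.1.** *Both $\mathbb P(\mathcal G\text{ occurs and an }n^{-4}\text{-trap exists})$ and $\mathbb E[\mathcal N\mathbf 1_{\mathcal G}]$ are at most $p^{n/2}3^{-k^2/4}e^{o(n+k^2)}$.*

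*Proof.* For the first bound, take $\varepsilon=n^{-3}$ and use Markov's inequality. For the second, note that finitely many distinct $0$-traps have disjoint $\varepsilon$-neighborhoods when $\varepsilon$ is small. Thus $\mathcal N\mathbf 1_{\mathcal G}\le\liminf_{\varepsilon\to0}|\mathcal S_\varepsilon|/V_\varepsilon$, and Fatou's lemma applies. □

This proves Theorem 2.1(i) and the upper bound in Theorem 2.1(ii).

## 4 Lower bounds by planting

From now on $k=\mathcal O(\sqrt n)$. We construct random constraints that contain an infeasible stationary point. We then show that their law is asymptotically the Kostlan law.

Let $\mathcal K$ be one of the following sets of symmetric $\ell\times\ell$ matrices:

$$\mathcal K_+=\{I\preceq X\preceq3\sqrt\ell\,I\},\qquad \mathcal K_0=\{\|X\|\le3\sqrt\ell,\ \|X^{-1}\|\le n\}.$$

For Theorem 2.1(ii) we use $\mathcal K_+$ and set $\Sigma=\frac12\log p-\frac14\kappa^2\log3$. For Theorem 2.1(iii) we use $\mathcal K_0$ and set $\Sigma=\frac12\log p$. In both cases $\Sigma>0$.

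Fix a large constant $B=B(p)$, and put $\rho=n^{-B}$ and $\theta=1-\rho^4$. Given $(z,y)$, draw the coefficients as follows.

1. Draw the rows in $y^\perp$ conditioned to vanish at $z$. Let $W\subset z^\perp$ be the kernel of their Jacobian on $z^\perp$. Almost surely $\dim W=\ell$.
2. Draw the row $y$ conditioned on $F_y(z)=\rho$ and $\nabla F_y(z)|_{z^\perp}=0$. If $p=2$, also condition its coefficient matrix to have trace zero. Condition further on the event that its normalized Hessian $X$ on $W$ lies in $\mathcal K$.
3. Call the resulting coefficients $T^\circ$. Output $T=\sqrt\theta\,T^\circ+\sqrt{1-\theta}\,\tilde T$, where $\tilde T$ is independent and standard Gaussian.

Let $\pi_{\mathcal K}$ be the probability of $X\in\mathcal K$ given the linear conditions in step 2. It does not depend on $z$, $y$ or $W$. We claim that

$$\pi_{\mathcal K}\ge p^{-n/2}e^{n\Sigma-o(n)}. \tag{4.1}$$

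For $p\ge3$ the matrix $X$ is GOE. The bound then follows from Lemma 1.1(a) for $\mathcal K_+$, while $\mathcal K_0$ has probability bounded away from zero. For $p=2$, the trace condition reweights the GOE density by $\exp(-(\rho+\mathrm{tr}X)^2/(2(n-\ell)))$. This weight is at most one everywhere and at least $e^{-C\sqrt n}$ on $\mathcal K$, so (4.1) still holds.

**LEMMA 4.1.** *Let $(z,y)$ be uniform and let $T$ be drawn as above. W.h.p. $\varphi_0$ has an infeasible stationary point $x$ such that one of $\pm(1,x)/\|(1,x)\|$ is within $1/n$ of $z$. If $\mathcal K=\mathcal K_+$, then $\nabla^2\varphi_0(x)\succ0$.*

*Proof.* In this proof the exponents $C$ do not depend on $B$. W.h.p. all coefficients are at most $n^C$, and the first coordinate of $z$ satisfies $|z_0|\ge1/n$. By Lemma 1.1(c), the singular values of the Jacobian in step 1 are w.h.p. at least $n^{-2}$.

Put $g(u)=F(z+u)$ for $u\in E$. Up to an affine change of variable and a nonzero factor, $g$ equals $c$. Define

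$$\bar F=F^\circ-\rho y\langle z,\cdot\rangle^p,\qquad J=D\bar F(z)|_E,\qquad H=\nabla^2\bar F_y(z)|_E.$$

We have $\bar F(z)=0$ and $\nabla\bar F_y(z)=0$. By Euler's identity, $D\bar F(z)$ and $\nabla^2\bar F_y(z)$ annihilate $z$. The projection $E\to z^\perp$ has singular values in $[1/n,1]$. It follows that $J$ has range $y^\perp$ and $\|J^\dagger\|\le n^C$. Moreover, $H|_{\ker J}$ has inverse of norm at most $n^C$, and is positive definite when $\mathcal K=\mathcal K_+$.

Consider the following system in $(u,\eta,r)\in E\times y^\perp\times\mathbb R$:

$$g(u)=r(y+\eta),\qquad Dg(u)^T(y+\eta)=0. \tag{4.2}$$

With $\bar F$ in place of $F$, the origin solves it. The derivative there is

$$(u,\eta,r)\mapsto(Ju-ry,\ Hu+J^T\eta).$$

To invert this map, the first component determines $r$ and $u$ modulo $\ker J$. The second then determines the rest of $u$, and $\eta$. So the inverse has norm at most $n^C$.

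The coefficients of $F-\bar F-\rho y\langle z,\cdot\rangle^p$ are $\mathcal O(n^C\rho^2)$. For large $B$, the Newton–Kantorovich theorem gives a solution of (4.2) of norm at most $n^C\rho$. Since $y^TJ=0$, the $y$-component of the first equation gives $r=\rho+\mathcal O(n^C\rho^2)>0$. Thus $u$ is a stationary point of $\frac12\|g\|^2$ with $g(u)\ne0$.

Its Hessian is $Dg(u)^TDg(u)+r(H+\mathcal O(n^C\rho))$, and $Dg(u)=J+\mathcal O(n^C\rho)$. Suppose that $\mathcal K=\mathcal K_+$, and choose $C'$ large and independent of $B$. On unit vectors within $n^{-C'}$ of $\ker J$, the second term is positive. On all other unit vectors, the first term dominates it once $B$ is large. □

Let $\Lambda_{z,y}(T)$ be the density of the planted law with respect to the Kostlan law. Let $\Lambda$ be its average over uniform $(z,y)$. For two pairs $(z,y)$ and $(z',y')$ write

$$q=\langle z,z'\rangle,\qquad s=\langle y,y'\rangle.$$

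Below, integrals over pairs use the uniform probability measure, and $\mathbb E_0$ denotes expectation under the Kostlan law.

**THEOREM 4.1.** *We have $\mathbb E_0\Lambda^2\to1$. Moreover, for each small $\delta>0$ and all large $n$,*

$$\mathbb E_0\iint_{|q|\ge1-\delta}\Lambda_{z,y}\Lambda_{z',y'}\le e^{-n(\Sigma-2p\delta)}. \tag{4.3}$$

Assuming this theorem, we finish the proof of the main result.

*Proof of the lower bounds in Theorem 2.1.* Let $\mathcal M(T)\subset\mathbb S^n$ consist of the points $\pm(1,x)/\|(1,x)\|$, where $x$ ranges over the stationary points being counted. Put

$$\Lambda^*=\int\Lambda_{z,y}\,\mathbf 1\{\mathrm{dist}(z,\mathcal M)\le1/n\}.$$

Lemma 4.1 says that $\mathbb E_0\Lambda^*\to1$. Also $\Lambda^*\le\Lambda$, and $\Lambda\to1$ in $L^2$. Hence $\Lambda^*\to1$ in probability under the Kostlan law.

If $\mathcal M$ is infinite there is nothing to prove. Otherwise, assign each $z$ to its nearest point of $\mathcal M$. The Cauchy–Schwarz inequality gives

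$$(\Lambda^*)^2\le|\mathcal M|\iint_{|q|\ge1-\delta}\Lambda_{z,y}\Lambda_{z',y'}.$$

By (4.3) and Markov's inequality, w.h.p. $|\mathcal M|\ge e^{n(\Sigma-3p\delta)}$. Since $\delta$ is arbitrary, the lower bounds follow. □

## 5 The second moment

Fix two pairs with $|q|,|s|<1$. Primes mark the objects attached to $(z',y')$.

### 5.1 Reduction to two rows

We call two standard Gaussian vectors *$\theta$-correlated* if they are jointly Gaussian with cross-covariance $\theta I$.

**LEMMA 5.1.** *Project two $\theta$-correlated vectors onto subspaces $\mathcal H$ and $\mathcal H'$ whose principal angles have cosines $\gamma_i$. The joint density of the projections at $(Z,Z')$, divided by the product of the marginal densities, is at most*

$$\prod_i(1-\theta^2\gamma_i^2)^{-1/2}\exp(\theta\langle Z,Z'\rangle).$$

*Proof.* The ratio factorizes in principal bases. With $\gamma=\theta\gamma_i$, the exponent of the $i$th factor at coordinates $(a,a')$ is

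$$\frac{\gamma aa'-\gamma^2(a^2+a'^2)/2}{1-\gamma^2}=\gamma aa'-\frac{\gamma^2(a^2+a'^2-2\gamma aa')}{2(1-\gamma^2)}\le\gamma aa'.\qquad\square$$

Let $M_\theta$ be the density of a $\theta$-correlated pair of coefficient vectors relative to an independent pair. Gaussian integration gives

$$\mathbb E_0[\Lambda_{z,y}\Lambda_{z',y'}]=\mathbb E\,M_\theta(T^\circ,T^{\circ\prime}),$$

where $T^\circ$ and $T^{\circ\prime}$ are planted independently. The kernel $M_\theta$ factorizes over orthogonal rows.

Consider first the $m-2$ rows orthogonal to $y$ and $y'$. They contribute the factor $(1-\theta^2q^{2p})^{-(m-2)/2}$. After reweighting by the kernel, they form a $\theta$-correlated pair of systems, conditioned to vanish at $z$ and $z'$ respectively. Let $W_0\subset z^\perp$ and $W_0'\subset z'^\perp$ be the kernels of their Jacobians. Both have dimension $k+2$.

Now condition on these rows. Let $y_*$ be a unit vector in $\mathrm{span}(y,y')$ orthogonal to $y$. The normalized gradient $\xi$ of the row $y_*$ along $W_0$ is standard Gaussian, and $W=W_0\cap\xi^\perp$. Define

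$$\mathcal A=\mathrm{span}\{\Phi_0,\ \Phi_1(z^\perp),\ \Phi_2(\mathrm{Sym}\,W)\},\qquad \mathcal B=\mathrm{span}\{\Phi_0,\ \Phi_1(W_0)\}.$$

For $p=2$, add to $\mathcal A$ the projection $\Pi$ onto $(\mathbb Rz\oplus W)^\perp$. Put $\mathcal H=(y\otimes\mathcal A)\oplus(y_*\otimes\mathcal B)$.

Given $\xi$, the two remaining rows of $T^\circ$ are standard Gaussian on $\mathcal H^\perp$, independently of their projection onto $\mathcal H$. That projection is

$$Z=y\otimes U+y_*\otimes\Phi_1(\xi),\qquad U=\rho\Phi_0+\Phi_2(X)-t\Pi. \tag{5.1}$$

The term $t\Pi$ is present only for $p=2$, where $t=(\rho+\mathrm{tr}X)/(n-\ell)$. Note that $\|X\|\le Cn^{1/4}$ and $|t|\le Cn^{-1/4}$. Integrating the kernel over $\mathcal H^\perp$ and $\mathcal H'^\perp$ leaves exactly the density ratio in Lemma 5.1.

Choose a subspace $V$ of dimension $n-2k-5\le m-3$ orthogonal to $z,z',W_0,W_0'$. The spaces $y\otimes\Phi_1(V)$ and $y'\otimes\Phi_1'(V)$ are orthogonal to the remaining parts of both $\mathcal H$ and $\mathcal H'$. All their principal cosines equal $|sq^{p-1}|$, and $Z,Z'$ vanish on them.

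Let $\mathcal R$ be the expectation, given $W_0$ and $W_0'$, of the density ratio for the remaining parts. We have shown that

$$\mathbb E_0[\Lambda_{z,y}\Lambda_{z',y'}]\le(1-q^{2p})^{-\frac{m-2}2}(1-s^2q^2)^{-\frac{m-3}2}\,\mathbb E\mathcal R. \tag{5.2}$$

### 5.2 Relative position of the two kernels

Define

$$\Omega=\|P_{W_0}P_{W_0'}\|_F^2,\qquad \tau=\max\{\|P_{W_0}P_{W_0'}\|,\ \|P_{W_0}z'\|,\ \|P_{W_0'}z\|\}.$$

From here on, constants may depend on a fixed $\delta>0$.

**LEMMA 5.2.** *Let $|q|\le1-\delta$.*

*(a) There is a random integer $j\ge0$, with $\mathbb P(j\ge i)\le Ce^{-c_0in^{0.51}}$ for all $i\ge1$, such that $\Omega\le j+Cn^{0.01}$. If $j=0$, then $\tau^2\le Cn^{-0.49}$.*

*(b) If $|q|\le n^{-1/4}$, then $|\Omega-(k+2)^2/(n+1)|\le Cn^{-0.02}$, except with probability $e^{-n^{0.05}}$.*

*Proof.* Let $V_0=\mathrm{span}(z,z')^\perp$, and write $z^\perp=V_0\oplus\mathbb Re$. After division by $\sqrt p$, the two Jacobians are $J=[J_0,g]$ and $J'=[J_0',g']$, where $J_0,J_0'$ act on $V_0$.

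The matrices $J_0,J_0'$ are standard Gaussian and independent of $(g,g')$. They satisfy $J_0'=\chi J_0+\sqrt{1-\chi^2}\,J''$, where $\chi=\theta q^{p-1}$ and $J''$ is an independent standard Gaussian matrix. Each of $g,g'$ has independent centered Gaussian entries of variance

$$1-\frac{\theta^2pq^{2p-2}(1-q^2)}{1-\theta^2q^{2p}}\ \ge\ 1-\frac{pq^{2p-2}}{1+q^2+\dots+q^{2p-2}}\ \ge\ c_0.$$

Write $W_0=K\oplus\mathbb Rw_*$, where $K=\ker J_0$ has dimension $\ell$ and $w_*$ is a unit vector orthogonal to $K$.

(a) Put $D=\lceil n^{0.51}\rceil$. By Lemma 1.1(b) and interlacing, each of $J,J'$ has $D$ singular values below $CD/\sqrt n$, except with probability $Ce^{-c_0D^2}$.

Let $Y$ be spanned by the $D$ lowest left singular vectors of $J'|_{K^\perp}$. Deleting columns does not increase singular values. Hence every $v\in W_0'=\ker J'$ satisfies

$$\|P_YJ'P_Kv\|=\|P_YJ'(I-P_K)v\|\le(CD/\sqrt n)\|v\|. \tag{5.3}$$

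Given $J$ and $J'|_{K^\perp}$, the $D\times\ell$ matrix $\Gamma=P_YJ'|_K$ has independent $N(0,1-\chi^2)$ entries. Consider the minimum of $\|\Gamma O\|_F$ over matrices $O$ with $i$ orthonormal columns. This function of $\Gamma$ is 1-Lipschitz, and its mean is at least $\sqrt{i(1-\chi^2)}(\sqrt D-\sqrt\ell)$.

So $\Gamma$ has $i$ singular values below $c_0\sqrt D$ with probability at most $e^{-c_0iD}$. By (5.3), $P_K|_{W_0'}$ has $i$ singular values above $C\sqrt{D/n}$ with probability at most $Ce^{-c_0iD}$.

The same argument applies with $K$ replaced by the line through $P_{V_0}w_*$. The vector $\Gamma$ then has a nonzero mean, which only decreases its small-ball probability. It also applies to $J$ and the line $\mathbb Re$, and symmetrically to $J'$. Thus $\|P_{W_0}e\|$, $\|P_{W_0'}e'\|$ and $\|P_{W_0'}w_*\|$ are all at most $C\sqrt{D/n}$, except with probability $Ce^{-c_0D}$.

Let $j$ count the singular values of $P_K|_{W_0'}$ above $C\sqrt{D/n}$, plus one if any of these three bounds fails. This integer has the stated properties.

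(b) If $\ell\le n^{0.4}$, then $j=0$ gives $\Omega\le Cn^{-0.09}$, and the claim follows. Suppose that $\ell>n^{0.4}$. Let $w$ belong to an orthonormal basis of $K$ determined by $J_0$. Put

$$a=J'w,\qquad S=(J'J'^T-aa^T)^{-1}.$$

Then $a\sim N(0,(1-\chi^2)I)$ is independent of $S$, and $\|P_{W_0'}w\|^2=1/(1+a^TSa)$.

For a matrix $G$ of full row rank, $\mathrm{tr}(GG^T)^{-1}=\sum_id_i^{-2}$, where $d_i$ is the distance of row $i$ from the span of the others. For $G=J_0'|_{w^\perp}$, each $d_i^2$ stochastically dominates $1-\chi^2$ times a chi-square variable with $\ell$ degrees of freedom. This gives

$$\mathrm{tr}S\le(1+Cn^{-0.1})n/\ell.$$

Next rescale $g'$ to unit variance, which turns $J'$ into a standard Gaussian matrix $\tilde J$. Then $S\succeq\tilde S:=(\tilde J\tilde J^T)^{-1}$. The same identity and Lemma 1.1(c) give

$$\mathrm{tr}\tilde S\ge(1-Cn^{-0.1})n/\ell,\qquad \|\tilde S\|\le Cn/\ell^2.$$

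These three bounds fail with probability at most $e^{-n^{0.19}}$. When they hold, $\|S\|\le\|\tilde S\|+\mathrm{tr}(S-\tilde S)\le Cn^{-0.1}\mathrm{tr}S$. The Hanson–Wright inequality now yields

$$\|P_{W_0'}w\|^2=(1+\mathcal O(n^{-0.02}))\,\ell/n,$$

except with probability $e^{-c_0n^{0.06}}$. Sum over the basis and add $\|P_{W_0'}w_*\|^2\le Cn^{-0.49}$. □

### 5.3 The remaining density ratio

Put $\delta_1=\delta/(2p)$.

**LEMMA 5.3.** *For all $q,s$ we have $\mathcal R\le\pi_{\mathcal K}^{-1}e^{o(n)}$. Uniformly for $|q|\le1-\delta$ and $|s|\le1-\delta_1$,*

$$\mathbb E\mathcal R\le\exp\big(Cn^{0.995}(q^2+s^2)\big)\cdot\begin{cases}1+o(1),&|q|\le n^{-1/4},\\ 2e^{n^{0.03}},&|q|>n^{-1/4}.\end{cases}$$

*Proof.* For the first claim, drop the condition $X'\in\mathcal K$ at the cost of a factor $\pi_{\mathcal K}^{-1}$. Then $\mathcal H'$ can be reduced to the span of the linear conditions. Apart from $y'\otimes\Phi_1'(V)$, it has dimension $\mathcal O(\sqrt n)$, and $\|Z'\|\le1$. For a $\theta$-correlated pair, the covariance of one projection given the other is at least $(1-\theta^2)I$. So the density ratio is at most $e^{\mathcal O(\sqrt n\log n)}$.

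We prove the second claim in four steps. By contracting symmetric tensors, each inner product below is a linear combination of the listed terms. The coefficients depend only on $p$, and terms with a negative power of $q$ are absent.

| Inner product | Terms |
|---|---|
| $\langle\Phi_0,\Phi_0'\rangle$ | $q^p$ |
| $\langle\Phi_0,\Phi_1'(v')\rangle$ | $q^{p-1}\langle z,v'\rangle$ |
| $\langle\Phi_0,\Phi_2'(X')\rangle$ | $q^{p-2}z^TX'z$ |
| $\langle\Phi_1(v),\Phi_1'(v')\rangle$ | $q^{p-1}\langle v,v'\rangle$, $\ q^{p-2}\langle v,z'\rangle\langle z,v'\rangle$ |
| $\langle\Phi_1(v),\Phi_2'(X')\rangle$ | $q^{p-2}v^TX'z$, $\ q^{p-3}\langle v,z'\rangle z^TX'z$ |
| $\langle\Phi_2(X),\Phi_2'(X')\rangle$ | $q^{p-2}\mathrm{tr}(XX')$, $\ q^{p-3}z'^TXX'z$, $\ q^{p-4}(z'^TXz')(z^TX'z)$ |

*Step 1: the determinant.* Write $[\mathcal E,\mathcal E']=\|P_{\mathcal E}P_{\mathcal E'}\|_F^2$, and let $\mathcal A_0$ be the orthogonal complement of $\Phi_1(V)$ in $\mathcal A$. Since $|\langle y_*,y_*'\rangle|=|s|$, the remaining principal cosines satisfy

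$$\sum_i\gamma_i^2\le s^2\big([\mathcal A_0,\mathcal A_0']+[\mathcal B,\mathcal B']\big)+[\mathcal B,\mathcal A']+[\mathcal A,\mathcal B'].$$

Apart from the $\Phi_2$ part, the spaces $\mathcal A_0$ and $\mathcal B$ have dimension $\mathcal O(\sqrt n)$. By the last row of the table, the two $\Phi_2$ parts contribute at most $C(1+\Omega)^2$. As $\Omega\le k+2$, the coefficient of $s^2$ is at most $C\sqrt n(1+\Omega)$.

The other rows give

$$[\mathcal B,\mathcal A']\le C\big(\sqrt n\,q^2+\tau^2(1+\Omega)+1/n\big),$$

where $1/n$ accounts for $\Pi'$. The same bound holds for $[\mathcal A,\mathcal B']$. Hence

$$\sum_i\gamma_i^2\le C\,\Xi,\qquad \Xi:=(1+\Omega)\big(\sqrt n(q^2+s^2)+\tau^2+1/n\big).$$

By convexity, $-\log(1-\theta^2\gamma^2)\le-\gamma^2\log(1-\theta^2)\le C\gamma^2\log n$. So the product in Lemma 5.1 is at most $e^{C\Xi\log n}$.

*Step 2: the exponential.* By (5.1), $\langle Z,Z'\rangle$ is the sum of four terms.

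- The first is $s\langle U,U'\rangle$.
- The second is linear in $\xi$. Its coefficient vector depends only on $U'$, and by the table has norm at most $C(n^{1/4}\tau^2+n^{-1/4})$.
- The third is the symmetric term, linear in $\xi'$.
- The fourth is bilinear in $(\xi,\xi')$. Its matrix has norm at most $|s|$ and squared Frobenius norm at most $C\Xi$.

Apply Hölder's inequality, with exponent $1+\delta_1$ for the fourth term and a constant exponent $r$ for the others. Since $(1+\delta_1)|s|\le1-\delta_1^2$, Gaussian integration gives

$$\log\mathcal R\le C\Xi\log n+C\sqrt n\,\tau^4+Cn^{-1/2}+\mathcal D,\qquad \mathcal D:=\tfrac1r\log\mathbb E\,e^{r\theta s\langle U,U'\rangle}. \tag{5.4}$$

The last expectation is conditional on $W_0$ and $W_0'$.

*Step 3: the term $\mathcal D$.* We have $|\mathrm{tr}(XX')|\le C\sqrt n\,\Omega$. For $p\ge3$ the table therefore gives

$$\mathcal D\le C|s|\big(\sqrt n\,|q|\,\Omega+\sqrt n\,\tau^2+1\big). \tag{5.5}$$

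For $p=2$ the factor $|q|$ is missing, and we use the trace condition. Put $Y=X+tP_W$. Then $U=Y+(\rho+t)zz^T-tI$ has trace zero, so

$$\langle U,U'\rangle=\mathrm{tr}(YY')-\frac{\mathrm{tr}Y\,\mathrm{tr}Y'}{n+1}+\mathcal O(1).$$

The matrices $Y,Y'$ are independent, and their laws are invariant under rotations of $W_0$ and $W_0'$. Averaged over these rotations, $\mathrm{tr}(YY')$ equals $\mathrm{tr}Y\,\mathrm{tr}Y'\,\Omega/(k+2)^2$. As a function of the rotations it is $C\sqrt n\,\tau^2\sqrt{k+2}$-Lipschitz. Concentration on $SO(k+2)\times SO(k+2)$ yields

$$\mathcal D\le C|s|\Big(\sqrt n\,\Big|\Omega-\frac{(k+2)^2}{n+1}\Big|+1\Big)+Cs^2n\tau^4. \tag{5.6}$$

For every $p$, these expressions for $\langle U,U'\rangle$ also give $\mathcal D\le C|s|\sqrt n(1+\Omega)$.

*Step 4: averaging over the kernels.* Insert the last bound and Lemma 5.2(a) into (5.4). Since $|s|n^{0.51}\le n^{0.995}s^2+n^{0.025}$, we obtain for large $n$

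$$\log\mathcal R\le Cn^{0.995}(q^2+s^2)+n^{0.03}+Cj\sqrt n\log n. \tag{5.7}$$

The tail bound on $j$ gives $\mathbb E[e^{Cj\sqrt n\log n}\mathbf 1_{j\ge1}]\le e^{-c_0n^{0.51}}$. This proves the claim for $|q|>n^{-1/4}$.

Let $|q|\le n^{-1/4}$. If $j=0$ and the estimate of Lemma 5.2(b) holds, then (5.4)–(5.6) give

$$\log\mathcal R\le Cn^{0.995}(q^2+s^2)+o(1).$$

Here we used $|s|n^{0.48}\le n^{0.995}s^2+n^{-0.035}$. By (5.7), the complementary event contributes at most $\exp(Cn^{0.995}(q^2+s^2))$ times

$$e^{n^{0.03}}\big(e^{-n^{0.05}}+e^{-c_0n^{0.51}}\big)=o(1).\qquad\square$$

### 5.4 Proof of Theorem 4.1

The overlaps $q$ and $s$ are independent, with densities proportional to $(1-q^2)^{(n-2)/2}$ and $(1-s^2)^{(m-3)/2}$. Let $\Psi(q,s)$ be their joint density multiplied by the two explicit factors in (5.2). Since $m\le n$,

$$\Psi(q,s)\le Cn\,(1+q^2+\dots+q^{2p-2})^{-\frac{m-2}2}\Big(\frac{1-s^2}{1-s^2q^2}\Big)^{\frac{m-3}2}. \tag{5.8}$$

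Fix a small $\delta<\Sigma/(2p)$. We integrate $\Psi\,\mathbb E\mathcal R$ over three regions.

If $|q|\ge1-\delta$, then (5.8) is at most $p^{-n/2}e^{2(p-1)\delta n+o(n)}$. Together with (4.1) and the first claim of Lemma 5.3, this proves (4.3). In particular, this region contributes $o(1)$.

If $|q|<1-\delta$ and $|s|>1-\delta_1$, then $(1-s^2)/(1-s^2q^2)\le2\delta_1/\delta=1/p$. The same argument bounds the contribution by $e^{-n\Sigma+o(n)}$.

In the remaining region, (5.8) gives $\Psi\le Cn\,e^{-c_0n(q^2+s^2)}$. By Lemma 5.3, the part with $|q|>n^{-1/4}$ contributes $o(1)$. On the rest, substitute $(q,s)=(u,v)/\sqrt n$. The explicit factors in (5.2) and the bound of Lemma 5.3 tend to one pointwise. The density of $(u,v)$ tends to the standard Gaussian density, and the integrand is dominated by $Ce^{-c_0(u^2+v^2)}$.

Thus $\limsup\mathbb E_0\Lambda^2\le1$. Since $\mathbb E_0\Lambda=1$, the theorem follows. This completes the proof of Theorem 2.1. □

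**Remark 5.1.** The threshold and the counts are the same for $\frac12\|F\|^2$ on $\mathbb S^n$, which is the setting of [15]. With $E=z^\perp$, its Riemannian Hessian is the matrix on the left of the last inequality in (3.1), minus $p\rho^2I$. So Section 3 applies with this choice of $E$. In Lemma 4.1 one uses $g(u)=F(z+u)/\|z+u\|^p$ on $z^\perp$. Section 5 is unchanged.

## 6 Conclusion

For independent Kostlan constraints of a fixed degree $p\ge2$, second-order stationarity of the violation begins to enforce feasibility when the number of variables exceeds the number of constraints by $\sqrt{2n\log p/\log3}$. The threshold balances about $p^{n/2}$ nearly feasible stationary points against the probability $3^{-k^2/4}$ that the curvature on the kernel of the Jacobian is positive. Above it, second-order stationarity of the AL function gives the feasibility guarantee that is otherwise obtained by assuming (1.2). Our proofs use a common fixed degree and Gaussian coefficients. Unequal degrees, non-Gaussian coefficients, inequality constraints and the critical window remain open.
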